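\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\ared}{\mathrm{ared}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\cred}{\mathrm{cred}}
\newcommand{\kgrad}{\kappa_{\mathrm{grad}}}
\newcommand{\kfcd}{\kappa_{\mathrm{fcd}}}
\newcommand{\krad}{\kappa_{\mathrm{rad}}}
\DeclareMathOperator{\dom}{dom}
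\DeclareMathOperator{\dist}{dist}

\title{Exceptional Iterations and a Sharp Accuracy Threshold\\
for an Inexact Proximal Trust-Region Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inexact proximal trust-region method of Baraldi, Kouri and Maia.
They proved that some subsequence of its iterates is asymptotically stationary
if the relative error of the proximity operator is bounded by a constant less
than one and $\sum_k1/M_k=+\infty$, where $M_k$ is a nondecreasing bound on the
model Hessians. We determine which subsequences are guaranteed to approach
stationarity, and we allow the relative error $\kappa_k$ to increase to one.
Under a standard radius update, the stationarity metric has limit inferior zero
along a prescribed index set $K$, for every problem and every run, if and only if
$\sum_{k\in K}(1-\kappa_k)/M_k=+\infty$.
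We also prove a Zoutendijk-type inequality and its converse: up to scaling, every
bounded positive sequence that the inequality permits is the sequence of gradient
norms of a run on one fixed coercive function.
The convergence results extend to nonconvex, lower semicontinuous nonsmooth terms
and, at fixed relative accuracy, to gradients that are only uniformly continuous.
\end{abstract}

\section{Introduction}
We are concerned with the composite optimization problem
\begin{equation}\label{eq:prob}
  \min_{x\in X}\;\{F(x)\coloneqq f(x)+\phi(x)\}
\end{equation}
on a real Hilbert space $X$, in which $f$ is smooth and
$\phi:X\to(-\infty,+\infty]$ is proper and closed.
The proximal trust-region method of Baraldi and Kouri \cite{BK23} solves
\eqref{eq:prob} for convex $\phi$ using inexact values and gradients of $f$.
Baraldi, Kouri and Maia \cite{BKM26} recently allowed the proximity operator of
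$\phi$ to be inexact as well, which is unavoidable for terms such as the total
variation. Their main result \cite[Theorem~3.1]{BKM26} assumes that $\phi$ is
convex, that $\nabla f$ is Lipschitz continuous, that the proximal gradient step
is computed with relative precision $\bar\kappa<1$, and that the model Hessians
$B_k$ satisfy
\begin{equation}\label{eq:toint}
  \sum_{k=1}^{\infty}\frac1{M_k}=+\infty,
  \qquad M_k=1+\max_{j\le k}\|B_j\|.
\end{equation}
It concludes that the proximal gradient residual has limit inferior zero.

Condition \eqref{eq:toint} goes back to Powell \cite{Powell84} and Toint
\cite{Toint88}; see also \cite[Section~8.4]{CGT00}.
Later work has quantified the resulting theorem and widened its scope.
The papers \cite{DPR25,DHO24,LO23} bound the index of the \emph{first} nearly
stationary iterate when $\|B_k\|$ grows at most linearly, and \cite{ABO22,LO23}
admit nonconvex $\phi$.
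Rieussec and Bastin \cite{RB26} treat general radius updates for smooth problems.
They obtain a full limit for bounded Hessians and a limit inferior under
\eqref{eq:toint}.
For inexact proximity operators, Antil \cite[Theorem~4.6]{Antil26} proves a full
limit, assuming bounded Hessians, a fixed relative precision, convex $\phi$ and
exact Lipschitz gradients.
Two questions remain. When the Hessians are unbounded, how often can the iterates
be far from stationary? And how inaccurate may the proximity operator be?

We answer both questions with one sequence of weights,
\[
  w_k=\frac{1-\kappa_k^2}{M_k},
\]
where the nondecreasing numbers $\kappa_k\in[0,1)$ bound the relative error of the
proximal gradient step. Let $\chi_k$ denote the stationarity metric at the $k$-th
iterate, and suppose for this summary that the radii are bounded.
If $\sup_k\kappa_k<1$, we show for the unmodified algorithm that
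\begin{equation}\label{eq:intro}
  \sum_{k:\;\chi_k\ge\varepsilon}w_k<+\infty\qquad\forall\,\varepsilon>0.
\end{equation}
This needs only uniform continuity of $\nabla f$, and it extends to nonconvex
$\phi$. It contains the limit inferior of \cite{BKM26} and the full limit of
\cite{Antil26}, and it covers all growth rates in between. For instance, if
$\|B_k\|=O(k^p)$ with $0<p\le1$, then all but $o(N^p)$ of the first $N$ iterates
satisfy $\chi_k<\varepsilon$.
For Lipschitz gradients we allow $\kappa_k\to1$ and show that
$\sum_kw_k=+\infty$ still implies $\liminf_k\chi_k=0$.
If in addition very successful steps enlarge the radius, then \eqref{eq:intro}
persists and $\sum_kw_k\chi_k^2$ converges over the accepted steps.
The latter is a trust-region analogue of Zoutendijk's inequality for line searches
\cite{Zoutendijk70}.

The weights are sharp for every choice of the sequences $\{M_k\}$ and
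$\{\kappa_k\}$. We construct one function on which the method can be kept away
from stationarity along any prescribed index set of finite weight. In particular,
the limit inferior in \cite{BKM26} cannot be replaced by a limit, however slowly
$M_k$ tends to infinity. To our knowledge, \eqref{eq:intro} and its converse are
new for unbounded Hessians even if $\phi=0$ and all evaluations are exact.

Section~\ref{sec:prelim} collects the assumptions and the facts that we need about
proximal steps. Section~\ref{sec:tr} states the algorithm, proves the convergence
theorem and constructs admissible trial iterates.
Section~\ref{sec:ex} proves the converse, using a classical construction that is
recalled in Appendix~\ref{app:H}.

\section{Preliminaries}\label{sec:prelim}
We write $\inner{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of
$X$, and $\cD$ for the convex hull of $\dom\phi$.

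\begin{assumption}[Problem Data]\label{as:data}
\leavevmode
\begin{enumerate}
\item The function $\phi$ is proper and closed. It need not be convex.
\item The function $f$ is Fr\'echet differentiable on an open set containing
$\cD$, and
\[
  \omega(t)\coloneqq\sup\{\|\nabla f(x)-\nabla f(y)\|\mid
  x,y\in\cD,\ \|x-y\|\le t\}\to0\quad\text{as }t\downarrow0.
\]
\item The infimum of $F$ is finite.
\end{enumerate}
\end{assumption}

We denote by $\partial\phi(y)$ the Fr\'echet subdifferential. For $y\in\dom\phi$
it consists of all $\xi\in X$ with
$\phi(z)\ge\phi(y)+\inner{\xi}{z-y}+o(\|z-y\|)$, and otherwise it is empty.
For convex $\phi$ it is the usual subdifferential.
We use the \emph{decrease principle} \cite[Section~3.2]{CLSW98}:
if $\ell:X\to(-\infty,+\infty]$ is closed, $x\in\dom\ell$ and $c,t>0$, and if
$\|\zeta\|\ge c$ whenever $\zeta\in\partial\ell(y)$ and $\|y-x\|<t$, then
\begin{equation}\label{eq:decr}
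  \inf_{\|y-x\|<t}\ell(y)\le\ell(x)-ct.
\end{equation}
(The hypothesis in \cite{CLSW98} concerns only proximal subgradients, all of which
are Fr\'echet subgradients.)

\subsection{Basic Properties of the Stationarity Metric}
For $x\in\dom\phi$ and $g\in X$, define
\begin{equation}\label{eq:pi}
  \pi(x,g)\coloneqq\inf\{\|y-x\|+\|g+\xi\|\mid y\in X,\ \xi\in\partial\phi(y)\},
  \qquad \chi(x)\coloneqq\pi(x,\nabla f(x)).
\end{equation}
Since $\phi$ is bounded below near $x$, \eqref{eq:decr} with large $c$ shows that
$\partial\phi$ is nonempty somewhere, so $\pi$ is finite.
If $\chi(x)<\varepsilon$, then $F$ has a subgradient of norm at most
$\varepsilon+\omega(\varepsilon)$ at a point within distance $\varepsilon$ of $x$.
If $\phi=0$, then $\chi(x)=\|\nabla f(x)\|$.
For convex $\phi$ and $r>0$, we also set
\[
  \Prox_{r\phi}(z)\coloneqq\operatorname*{arg\,min}_{y\in X}
  \Big\{\phi(y)+\frac{\|y-z\|^2}{2r}\Big\},\qquad
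  \psi_r(x,g)\coloneqq\frac1r\|\Prox_{r\phi}(x-rg)-x\|.
\]
The first lemma shows that $\chi$ is then equivalent to the residual used in
\cite{BKM26}.

\begin{lemma}\label{lem:pi}
For all $x,x'\in\dom\phi$ and $g,g'\in X$,
\begin{equation}\label{eq:pilip}
  |\pi(x,g)-\pi(x',g')|\le\|x-x'\|+\|g-g'\|.
\end{equation}
If $\phi$ is convex and $r>0$, then
\begin{equation}\label{eq:piequiv}
  \frac{\pi(x,g)}{1+r}\le\psi_r(x,g)\le\max\{1,2/r\}\,\pi(x,g).
\end{equation}
\end{lemma}
\begin{proof}
The triangle inequality gives \eqref{eq:pilip}.
Let $\bar u=\Prox_{r\phi}(x-rg)$. Then $(x-\bar u)/r-g\in\partial\phi(\bar u)$,
and inserting this pair in \eqref{eq:pi} gives the first inequality in
\eqref{eq:piequiv}. If $\xi\in\partial\phi(y)$, then $y=\Prox_{r\phi}(y+r\xi)$.
Because the proximity operator is nonexpansive,
$\|\bar u-x\|\le\|\bar u-y\|+\|y-x\|\le2\|y-x\|+r\|g+\xi\|$,
which gives the second.
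\end{proof}

\subsection{Inexact Proximal Steps}
Fix $x\in\dom\phi$, $g\in X$ and $r>0$. We judge a candidate $u$ for the proximal
gradient point by the decrease that it achieves in the proximal objective,
\begin{equation}\label{eq:P}
  P(u)\coloneqq\phi(x)-\phi(u)-\inner{g}{u-x}-\frac1{2r}\|u-x\|^2.
\end{equation}
For convex $\phi$, the maximizer of $P$ is $\bar u=\Prox_{r\phi}(x-rg)$.
In the terminology of \cite{BKM26,SV12}, $u$ is a Type-1 approximation of $\bar u$
with $\varepsilon$-precision if $P(u)\ge P(\bar u)-\varepsilon^2/(2r)$.
We say that $u$ has \emph{relative precision} $\kappa$ if this holds with
$\varepsilon=\kappa\|\bar u-x\|$.

\begin{lemma}\label{lem:type1}
If $\phi$ is convex, then $P(\bar u)\ge\frac r2\psi_r(x,g)^2$.
If moreover $u$ has relative precision $\kappa\in[0,1)$, then
\[
  P(u)\ge(1-\kappa^2)P(\bar u)\qquad\text{and}\qquad
  \|u-\bar u\|\le\kappa\|\bar u-x\|.
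\]
\end{lemma}
\begin{proof}
Strong concavity gives $P(\bar u)-P(y)\ge\|y-\bar u\|^2/(2r)$ for every $y$.
The choice $y=x$ proves the first claim, whence
$P(u)\ge P(\bar u)-\kappa^2\|\bar u-x\|^2/(2r)\ge(1-\kappa^2)P(\bar u)$.
The choice $y=u$ proves the last claim.
\end{proof}

Without convexity, a comparable decrease is still available in every ball around
$x$.

\begin{lemma}\label{lem:ball}
Let $r\in(0,1]$, $\Delta\in(0,+\infty]$ and $\pi=\pi(x,g)$. Then
\[
  \sup_{\|u-x\|\le\Delta}P(u)\ge\frac{\pi}{8}\min\{r\pi,\Delta\}.
\]
\end{lemma}
\begin{proof}
As $P(x)=0$, we may assume that $\pi>0$. Let $t=\min\{r\pi/2,\Delta\}$ and
$\ell=\phi+\inner{g}{\cdot}$. If $\|y-x\|<t$ and
$\zeta\in\partial\ell(y)=g+\partial\phi(y)$, then $\|\zeta\|\ge\pi-t\ge\pi/2$ by
\eqref{eq:pi}. By \eqref{eq:decr}, the supremum is at least
$t\pi/2-t^2/(2r)\ge t\pi/4$.
\end{proof}

\section{The Proximal Trust-Region Method}\label{sec:tr}
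At the iterate $x_k\in\dom\phi$, the method of \cite{BK23,BKM26} forms the model
\[
  m_k(x)\coloneqq\inner{g_k}{x-x_k}+\tfrac12\inner{B_k(x-x_k)}{x-x_k}+\phi(x),
\]
where $g_k$ approximates $\nabla f(x_k)$ and $B_k$ is bounded and self-adjoint.
Given the radius $\Delta_k$, it selects a trial iterate $x_k^+$ with
\begin{equation}\label{eq:trial}
  \|x_k^+-x_k\|\le\krad\Delta_k\qquad\text{and}\qquad
  \pred_k\coloneqq m_k(x_k)-m_k(x_k^+)>0,
\end{equation}
where $\krad>0$ is fixed. It then compares $\pred_k$ with a computed approximation
$\cred_k$ of the actual reduction $\ared_k\coloneqq F(x_k)-F(x_k^+)$.
Algorithm~\ref{alg:tr} lists the steps. We consider infinite runs, and we write
\[
  \chi_k\coloneqq\chi(x_k)\qquad\text{and}\qquad
  \cS\coloneqq\{k\mid\rho_k\ge\eta_1\}.
\]

\begin{algorithm}[ht]
\caption{Proximal trust-region method \cite{BK23,BKM26}}\label{alg:tr}
\begin{algorithmic}[1]
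\Require $x_1\in\dom\phi$, $\Delta_1>0$, $0<\eta_1<\eta_2<1$,
  $0<\gamma_1\le\gamma_2<1\le\gamma_3$
\For{$k=1,2,\ldots$}
  \State Choose $g_k$, $B_k$ and a trial iterate $x_k^+$ satisfying \eqref{eq:trial}
  \State Compute $\cred_k$ and set $\rho_k\gets\cred_k/\pred_k$
  \If{$\rho_k<\eta_1$}
    \State $x_{k+1}\gets x_k$ and $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$
  \ElsIf{$\rho_k<\eta_2$}
    \State $x_{k+1}\gets x_k^+$ and $\Delta_{k+1}\in[\gamma_2\Delta_k,\Delta_k]$
  \Else
    \State $x_{k+1}\gets x_k^+$ and $\Delta_{k+1}\in[\Delta_k,\gamma_3\Delta_k]$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}[Inexact Steps and Evaluations]\label{as:inexact}
There are a nondecreasing sequence $M_k\ge1+\|B_k\|$, a nonincreasing sequence
$\nu_k\in(0,1]$, numbers $h_k\ge\pi(x_k,g_k)$, and constants $\kfcd>0$,
$\kgrad\ge0$ and $0\le\eta<\min\{\eta_1,1-\eta_2\}$ such that, for all
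sufficiently large $k$,
\begin{subequations}
\begin{align}
  \pred_k&\ge\kfcd\,\nu_kh_k\min\Big\{\frac{\nu_kh_k}{M_k},\Delta_k\Big\},
    \label{eq:fcd}\\
  \|g_k-\nabla f(x_k)\|&\le\kgrad\min\{h_k,\Delta_k\},\label{eq:grad}\\
  |\ared_k-\cred_k|&\le\eta\,\pred_k.\label{eq:val}
\end{align}
\end{subequations}
\end{assumption}

Here $h_k$ is a computed stationarity metric and $\nu_k$ measures the quality of
the proximal step. For $\nu_k=1$, \eqref{eq:fcd} is the usual fraction of Cauchy
decrease condition. Section~\ref{ss:cauchy} shows that a proximal gradient step
with relative precision $\kappa_k$ yields \eqref{eq:fcd} with
$\nu_k^2=1-\kappa_k^2$. We define
\[
  \lambda_k\coloneqq\frac{\nu_k}{M_k}\qquad\text{and}\qquad
  w_k\coloneqq\nu_k\lambda_k=\frac{\nu_k^2}{M_k}.
\]
Both sequences are nonincreasing and lie in $(0,1]$.
Our results invoke the following conditions in different combinations.
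\begin{itemize}
\item[(U)] \textbf{Uniform Accuracy:} $\inf_k\nu_k>0$.
\item[(L)] \textbf{Lipschitz Gradient:} There is $L>0$ with $\omega(t)\le Lt$ for
all $t\ge0$.
\item[(G)] \textbf{Radius Growth:} There are $\gamma>1$ and $\bar\Delta>0$ such
that $\Delta_{k+1}\ge\min\{\gamma\Delta_k,\bar\Delta\}$ whenever
$\rho_k\ge\eta_2$.
\end{itemize}
The common rule $\Delta_{k+1}=\min\{\gamma_3\Delta_k,\Delta_{\max}\}$ for
$\rho_k\ge\eta_2$, with $\gamma_3>1$, satisfies (G) and keeps the radii bounded.
We can now state the main result.

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions~\ref{as:data} and \ref{as:inexact} hold for a run of
Algorithm~\ref{alg:tr}.
\begin{enumerate}
\item Suppose that \textup{(U)} or \textup{(L)} holds. If $\sum_kw_k=+\infty$, then
\begin{equation}\label{eq:main1}
  \liminf_{k\to\infty}h_k=\liminf_{k\to\infty}\chi_k=0.
\end{equation}
\item Suppose that \textup{(L)} and \textup{(G)} hold. Then
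\begin{equation}\label{eq:main2}
  \sum_{k\in\cS}w_k\chi_k^2<+\infty.
\end{equation}
\item Suppose that \textup{(U)} holds, or that \textup{(L)} and \textup{(G)} hold.
Then, for all $\varepsilon,R\in(0,+\infty)$,
\begin{equation}\label{eq:main3}
  \sum_{k\in\cS,\ \chi_k\ge\varepsilon}w_k\;+
  \sum_{k\notin\cS,\ \chi_k\ge\varepsilon,\ \Delta_k\le R}w_k<+\infty.
\end{equation}
In particular, \eqref{eq:intro} holds if the radii are bounded.
\end{enumerate}
\end{theorem}

Section~\ref{ss:unbounded} shows that the restriction $\Delta_k\le R$ on rejected
steps cannot be removed.

\subsection{Convergence Analysis}
No assertion of Theorem~\ref{thm:main} is affected by discarding finitely many
iterations, so we assume in the proof that \eqref{eq:fcd}--\eqref{eq:val} hold for
all $k$. For $k\in\cS$, \eqref{eq:val} gives $\ared_k\ge(\eta_1-\eta)\pred_k$.
Thus $F(x_k)$ is nonincreasing and
\begin{equation}\label{eq:sumpred}
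  \sum_{k\in\cS}\pred_k<+\infty.
\end{equation}
Moreover, \eqref{eq:pilip} and \eqref{eq:grad} imply
\begin{equation}\label{eq:chih}
  \chi_k\le c_gh_k,\qquad c_g\coloneqq1+\kgrad.
\end{equation}
We first record the standard fact that short steps are very successful, keeping
track of $\nu_k$.

\begin{lemma}\label{lem:small}
Suppose that \textup{(U)} or \textup{(L)} holds. For every $\varepsilon>0$ there is
$t(\varepsilon)\in(0,\varepsilon]$ such that $h_k\ge\varepsilon$ and
$\Delta_k\le t(\varepsilon)\lambda_k$ imply $\rho_k\ge\eta_2$.
Under \textup{(L)}, one can take $t(\varepsilon)=t_0\varepsilon$ with $t_0$
independent of $\varepsilon$.
\end{lemma}
\begin{proof}
Let $h_k\ge\varepsilon$ and $\Delta_k\le t\lambda_k$ with $t\le\varepsilon$.
Then \eqref{eq:fcd} gives $\pred_k\ge\kfcd\nu_k\varepsilon\Delta_k$.
The terms involving $\phi$ cancel in $\ared_k-\pred_k$, and the segment from $x_k$
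to $x_k^+$ lies in $\cD$. Hence \eqref{eq:trial} and \eqref{eq:grad} give
\[
  |\ared_k-\pred_k|\le\krad\Delta_k
  \big[\omega(\krad\Delta_k)+(\kgrad+\krad)M_k\Delta_k\big].
\]
Since $\Delta_k\le M_k\Delta_k\le t\nu_k$, we obtain from \eqref{eq:val} that
\[
  \rho_k\ge1-\eta-\frac{\krad}{\kfcd\varepsilon}
  \Big[\frac{\omega(\krad t\nu_k)}{\nu_k}+(\kgrad+\krad)t\Big].
\]
The first term in brackets is at most $\omega(\krad t)/\inf_j\nu_j$ under (U), and
at most $L\krad t$ under (L). Both claims follow because $1-\eta>\eta_2$.
\end{proof}

Powell's argument \cite{Powell84} compares the total numbers of accepted and
rejected steps. This does not give \eqref{eq:main3}, because the radius can grow at
almost no cost while $\chi_k$ is small and then be spent on rejected steps while
$\chi_k$ is large. We instead use a potential that is linear in small radii and
logarithmic in large ones. Potentials involving the radius are familiar from
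stochastic trust-region methods \cite{CMS18}. The logarithmic part lets the Cauchy
decrease pay for steps of any length.

\begin{lemma}\label{lem:pot}
Suppose that \textup{(U)} or \textup{(L)} holds. Fix $\varepsilon>0$ and
$t\in(0,t(\varepsilon)]$, and define
\begin{gather*}
  \cA\coloneqq\{k\mid h_k\ge\varepsilon\},\qquad
  \delta_k\coloneqq t\lambda_k,\qquad
  \mu_k\coloneqq\nu_k\min\{\delta_k,\Delta_k\},\\
  \Gamma_k(s)\coloneqq\nu_k\int_0^s\min\{1,\delta_k/\sigma\}\,\mathrm d\sigma
  \qquad(s\ge0).
\end{gather*}
Then $\Gamma_k$ is increasing, $0\le\Gamma_{k+1}\le\Gamma_k$, and
\begin{subequations}
\begin{align}
  \textstyle\sum_{k\in\cA\cap\cS}\mu_k&<+\infty,\label{eq:a}\\
  \Delta_{k+1}/\delta_{k+1}&\ge\min\{\Delta_k/\delta_k,\gamma_1\}
    &&\text{if }k\in\cA,\label{eq:b}\\
  \Gamma_k(s+C\Delta_k)-\Gamma_k(s)&\le C\mu_k
    &&\text{if }s\ge\Delta_k\text{ and }C\ge0,\label{eq:c}\\
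  \Gamma_k(\Delta_{k+1})-\Gamma_k(\Delta_k)&\le-(1-\gamma_2)tw_k
    &&\text{if }k\in\cA\setminus\cS.\label{eq:d}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
The integrand is positive, and $\nu_k$ and $\delta_k$ are nonincreasing. This
proves the monotonicity claims.
For $k\in\cA$, \eqref{eq:fcd} and $t\le\varepsilon$ give
$\pred_k\ge\kfcd\varepsilon\mu_k$, so \eqref{eq:a} follows from
\eqref{eq:sumpred}.
If $k\in\cA$ and $\Delta_k\le\delta_k$, then $\Delta_{k+1}\ge\Delta_k$ by
Lemma~\ref{lem:small}. If $\Delta_k>\delta_k$, then
$\Delta_{k+1}\ge\gamma_1\delta_k$. As $\delta_{k+1}\le\delta_k$, this proves
\eqref{eq:b}.
The derivative $\Gamma_k'$ is nonincreasing and
$\Gamma_k'(\Delta_k)=\mu_k/\Delta_k$, which proves \eqref{eq:c}.
Finally, if $k\in\cA\setminus\cS$, then $\Delta_k>\delta_k$ by
Lemma~\ref{lem:small}, so that $\mu_k=tw_k$. Now \eqref{eq:d} follows from
$\Delta_k-\Delta_{k+1}\ge(1-\gamma_2)\Delta_k$ and
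$\Gamma_k'\ge\mu_k/\Delta_k$ on $(0,\Delta_k]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1.}
Suppose that $\liminf_kh_k>\varepsilon>0$, and apply Lemma~\ref{lem:pot} with
$t=t(\varepsilon)$. All large $k$ belong to $\cA$, so \eqref{eq:b} shows that
$\inf_k\Delta_k/\delta_k>0$. Hence $\mu_k$ is at least a fixed positive multiple of
$w_k$, and \eqref{eq:a} gives $\sum_{k\in\cS}w_k<+\infty$.
For large $k$, \eqref{eq:c} and \eqref{eq:d} give
\[
  \Gamma_{k+1}(\Delta_{k+1})-\Gamma_k(\Delta_k)\le
  \begin{cases}
    (\gamma_3-1)\mu_k&\text{if }k\in\cS,\\
    -(1-\gamma_2)tw_k&\text{if }k\notin\cS.
  \end{cases}
\]
Summing, and using $\Gamma_k\ge0$ and \eqref{eq:a}, we find that
$\sum_{k\notin\cS}w_k<+\infty$ as well. This contradicts $\sum_kw_k=+\infty$.
Thus $\liminf_kh_k=0$, and \eqref{eq:chih} completes the proof of
\eqref{eq:main1}.

\medskip\noindent\textbf{Part 2.}
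Let $P$ be given by \eqref{eq:P} with $x=x_k$, $g=\nabla f(x_k)$ and $r=1/(1+L)$.
By (L), $P(u)\le F(x_k)-F(u)$ for all $u\in\dom\phi$. Lemma~\ref{lem:ball} with
$\Delta=+\infty$ therefore gives
\[
  \chi_k\le\bar\chi\coloneqq[8(1+L)(F(x_1)-\inf F)]^{1/2}.
\]
With $L_\chi\coloneqq(1+L)\krad$, \eqref{eq:pilip} and
$\lambda_{k+1}\le\lambda_k\le1$ imply
\begin{equation}\label{eq:step}
  \lambda_{k+1}\chi_{k+1}\le\lambda_k\chi_k+L_\chi\Delta_k.
\end{equation}
We show by induction that
\begin{equation}\label{eq:floor}
  \lambda_k\chi_k\le\Lambda\Delta_k,\qquad
  \Lambda\coloneqq\max\Big\{1,\frac{\bar\chi}{\Delta_1},\frac{\bar\chi}{\bar\Delta},
  \frac{c_g/t_0+L_\chi}{\gamma_1},\frac{L_\chi}{\gamma-1}\Big\}.
\end{equation}
This is clear for $k=1$. Suppose that it holds for $k$.
If $\rho_k<\eta_2$, then $\Delta_k>t_0\lambda_kh_k$ by Lemma~\ref{lem:small}
(trivially so if $h_k=0$). By \eqref{eq:chih} and \eqref{eq:step},
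\[
  \lambda_{k+1}\chi_{k+1}\le(c_g/t_0+L_\chi)\Delta_k
  \le\Lambda\gamma_1\Delta_k\le\Lambda\Delta_{k+1}.
\]
If $\rho_k\ge\eta_2$, then \eqref{eq:step} and (G) give
\[
  \lambda_{k+1}\chi_{k+1}\le\min\{(\Lambda+L_\chi)\Delta_k,\bar\chi\}
  \le\Lambda\min\{\gamma\Delta_k,\bar\Delta\}\le\Lambda\Delta_{k+1}.
\]
This proves \eqref{eq:floor}. Together with \eqref{eq:fcd} and \eqref{eq:chih}, it
yields $\pred_k\ge\kfcd w_k\chi_k^2/(c_g^2\Lambda)$, and \eqref{eq:main2} follows
from \eqref{eq:sumpred}.

\medskip\noindent\textbf{Part 3.}
Since $\varepsilon$ is arbitrary, we may prove \eqref{eq:main3} with the threshold
$2c_g\varepsilon$ in place of $\varepsilon$. Let
\[
  V\coloneqq\{x\in\dom\phi\mid\chi(x)\ge2c_g\varepsilon\},
\]
which we may assume to be nonempty. Choose $d>0$ with
$d+\omega(d)\le c_g\varepsilon$, and apply Lemma~\ref{lem:pot} with
$t=\min\{t(\varepsilon),d/(2\krad)\}$. By \eqref{eq:pilip} and \eqref{eq:chih},
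\begin{equation}\label{eq:near}
  \dist(x_k,V)<d\quad\Longrightarrow\quad\chi_k\ge c_g\varepsilon
  \quad\Longrightarrow\quad k\in\cA.
\end{equation}

\emph{Rejected steps.} We evaluate the potential at a radius that is inflated away
from $V$ and capped at $R$, namely
\[
  \sigma_k\coloneqq\min\Big\{R,\ \Delta_k+\frac Rd\dist(x_k,V)\Big\},
  \qquad\Phi_k\coloneqq\Gamma_k(\sigma_k)\ge0.
\]
Note that $\Phi_{k+1}-\Phi_k\le\Gamma_k(\sigma_{k+1})-\Gamma_k(\sigma_k)$.
If $k\notin\cS$ or $\sigma_k=R$, then $\sigma_{k+1}\le\sigma_k$ and so
$\Phi_{k+1}\le\Phi_k$.
In the remaining case, $k\in\cS$ and $\sigma_k<R$. Then $k\in\cA$ by
\eqref{eq:near}, $\sigma_k\ge\Delta_k$, and
\[
  \sigma_{k+1}\le\sigma_k+C\Delta_k\qquad\text{with}\qquad
  C\coloneqq\gamma_3-1+R\krad/d.
\]
Hence $\Phi_{k+1}-\Phi_k\le C\mu_k$ by \eqref{eq:c}.
Finally, if $k\notin\cS$, $x_k\in V$ and $\Delta_k\le R$, then $k\in\cA$,
$\sigma_k=\Delta_k$ and $\sigma_{k+1}=\Delta_{k+1}$. For such $k$, \eqref{eq:d}
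gives $\Phi_{k+1}-\Phi_k\le-(1-\gamma_2)tw_k$. Summation over all $k$ yields
\[
  (1-\gamma_2)t\sum_{k\notin\cS,\ x_k\in V,\ \Delta_k\le R}w_k
  \le\Phi_1+C\sum_{k\in\cA\cap\cS}\mu_k<+\infty.
\]

\emph{Accepted steps.} Under (L) and (G), the first sum in \eqref{eq:main3} is
finite by Part~2. So let (U) hold. By \eqref{eq:a} and \eqref{eq:near}, it suffices
to show that
\begin{equation}\label{eq:floorV}
  \inf\{\Delta_k/\delta_k\mid x_k\in V\}>0.
\end{equation}
If $\dist(x_k,V)<d$ for all large $k$, this follows from \eqref{eq:near} and
\eqref{eq:b}. Assume therefore that $\dist(x_j,V)\ge d$ for infinitely many $j$,
and that \eqref{eq:floorV} fails. Then there are arbitrarily large $k$ with
$x_k\in V$ and $\Delta_k<\gamma_1\delta_k$. For such $k$, let $j<k$ be the last
index with $\dist(x_j,V)\ge d$. Observe that $j\to\infty$ as $k\to\infty$.

Every $i$ with $j<i\le k$ belongs to $\cA$. It also satisfies
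$\Delta_i<\gamma_1\delta_i$, since otherwise \eqref{eq:b} would give
$\Delta_k\ge\gamma_1\delta_k$. Hence $\mu_i=\nu_i\Delta_i$, and $i\in\cS$ by
Lemma~\ref{lem:small}. In addition,
$\Delta_j\le\Delta_{j+1}/\gamma_1<\delta_{j+1}\le d/(2\krad)$. Consequently,
\[
  d\le\|x_k-x_j\|\le\krad\sum_{i=j}^{k-1}\Delta_i
  \le\frac d2+\frac{\krad}{\inf_l\nu_l}\sum_{i\in\cA\cap\cS,\ i>j}\mu_i.
\]
The last sum tends to zero as $j\to\infty$ by \eqref{eq:a}. This contradiction
proves \eqref{eq:floorV}.
\end{proof}

The last display adapts the path-length argument behind the classical full-limit
theorem \cite[Theorem~6.4.6]{CGT00}. The bound \eqref{eq:floor} differs from the
radius bounds in \cite{DPR25,DHO24,RB26} in that it involves $\chi_k$ and not its
running minimum. The next result lists some consequences of \eqref{eq:main3}.

\begin{corollary}\label{cor:cons}
Let the hypotheses of Part~3 of Theorem~\ref{thm:main} hold.
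\begin{enumerate}
\item If $\inf_kw_k>0$, then $\chi_k\to0$.
\item If the radii are bounded, then there is $E\subseteq\N$ with
$\sum_{k\in E}w_k<+\infty$ such that $\chi_k\to0$ as $k\to\infty$ outside $E$.
Hence $\liminf_{k\in K}\chi_k=0$ for every $K\subseteq\N$ with
$\sum_{k\in K}w_k=+\infty$.
\item If the radii are bounded and $w_k\to0$, then
$\#\{k\le N\mid\chi_k\ge\varepsilon\}=o(1/w_N)$ as $N\to\infty$, for every
$\varepsilon>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\inf_kw_k>0$. If $\cS$ is infinite, then $\chi_k\to0$ along $\cS$ by
\eqref{eq:main3}, and $x_k=x_{k'}$ for the first $k'\in\cS$ with $k'\ge k$.
If $\cS$ is finite, then $\chi_k$ is eventually constant and \eqref{eq:main1}
applies.
For the second claim, choose $N_n$ so that the set
$E_n=\{k\ge N_n\mid\chi_k\ge1/n\}$ has total weight at most $2^{-n}$, and let
$E=\bigcup_nE_n$.
For the third, the monotonicity of $w_k$ gives
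\[
  w_N\,\#\{k\le N\mid\chi_k\ge\varepsilon\}
  \le nw_N+\sum_{k>n,\ \chi_k\ge\varepsilon}w_k.
\]
Let $N\to\infty$ and then $n\to\infty$.
\end{proof}

The second claim bears on stopping tests, which call for an accurate and therefore
expensive evaluation of the proximity operator. It is enough to perform them along
any set $K$ of infinite weight.

We next verify that Theorem~\ref{thm:main} contains \cite[Theorem~3.1]{BKM26}.
In that theorem $\phi$ is convex, (L) holds, and
\[
  \pred_k\ge c\,\Psi_k\min\Big\{\frac{\Psi_k}{1+\|B_k\|},\Delta_k\Big\},
  \qquad\Psi_k=\frac{\|u_k-x_k\|}{r_k},
\]
where $c>0$, $0<r_k\le r_{\max}$, and $u_k$ approximates
$\Prox_{r_k\phi}(x_k-r_kg_k)$ with relative precision $\bar\kappa<1$.
A second residual $\tilde\psi_k$ is computed with a fixed step length $r_0$, and
the accuracy conditions of \cite[Assumption~3.1]{BKM26} imply
\begin{gather*}
  |\tilde\psi_k-\psi_{r_0}(x_k,g_k)|=o(\tilde\psi_k),\qquad
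  |\ared_k-\cred_k|=o(\pred_k),\\
  \|g_k-\nabla f(x_k)\|=O(\min\{\tilde\psi_k,\Delta_k\}).
\end{gather*}
The conclusion is that, under \eqref{eq:toint}, the quantities $\Psi_k$,
$\tilde\psi_k$ and $\psi_r(x_k,\nabla f(x_k))$ have limit inferior zero.

\begin{proposition}\label{prop:source}
In this setting, Assumption~\ref{as:inexact} and \textup{(U)} hold with $\nu_k=1$,
$M_k$ as in \eqref{eq:toint}, and $h_k=(1+r_{\max})\Psi_k/(1-\bar\kappa)$.
Moreover, $\Psi_k$, $\tilde\psi_k$ and $\psi_r(x_k,\nabla f(x_k))$ are $O(h_k)$
for each fixed $r>0$.
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:type1} and \ref{lem:pi} give
$h_k\ge(1+r_{\max})\psi_{r_k}(x_k,g_k)\ge\pi(x_k,g_k)$.
Condition \eqref{eq:fcd} holds with $\kfcd=c(1-\bar\kappa)^2/(1+r_{\max})^2$, and
\eqref{eq:val} holds for large $k$ with any $\eta>0$. For large $k$ we also have
$\tilde\psi_k\le2\psi_{r_0}(x_k,g_k)\le2\max\{1,2/r_0\}h_k$, which gives
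\eqref{eq:grad}. The remaining estimate follows from \eqref{eq:piequiv} and
\eqref{eq:chih}.
\end{proof}

Thus \eqref{eq:main1} recovers the three conclusions, while \eqref{eq:main3} and
Corollary~\ref{cor:cons} apply to the same runs. The first conclusion is stated in
\cite{BKM26} without conditions on $r_k$ and $u_k$. That case is covered by taking
$h_k=\Psi_k$, because our proof of $\liminf_kh_k=0$ uses neither
$h_k\ge\pi(x_k,g_k)$ nor the term $h_k$ in \eqref{eq:grad}.

\subsection{Cauchy Points from Low-Accuracy Proximal Steps}\label{ss:cauchy}
It remains to produce trial iterates that satisfy \eqref{eq:fcd}.
Let $P_k$ denote \eqref{eq:P} with $(x,g,r)=(x_k,g_k,r_k)$.
For convex $\phi$ we use the Cauchy point of \cite{BK25,BKM26}.
Given $u_k$ with $P_k(u_k)>0$, set
\begin{equation}\label{eq:cp}
  p_k\coloneqq u_k-x_k,\qquad
  Q_k\coloneqq\phi(x_k)-\phi(u_k)-\inner{g_k}{p_k},\qquad
  x_k^c\coloneqq x_k+\alpha_kp_k,
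\end{equation}
where $\alpha_k$ maximizes $\alpha Q_k-\frac12\alpha^2\inner{B_kp_k}{p_k}$ over
$0\le\alpha\le\min\{1,\Delta_k/\|p_k\|\}$.

\begin{proposition}\label{prop:convex}
Let $\phi$ be convex, let $0<r_{\min}\le r_k\le r_{\max}$, and suppose that
\begin{equation}\label{eq:frac}
  P_k(u_k)\ge\nu_k^2\max_uP_k(u)>0.
\end{equation}
Then
\[
  h_k\coloneqq\frac{1+r_{\max}}{\nu_k}\sqrt{\frac{2P_k(u_k)}{r_k}}\ge\pi(x_k,g_k),
\]
and every $x_k^+$ with $m_k(x_k^+)\le m_k(x_k^c)$ satisfies \eqref{eq:fcd} with
$\kfcd=\min\{2,r_{\min}\}/(4(1+r_{\max})^2)$.
If $\pi(x_k,g_k)>0$ and $u_k$ has relative precision $\kappa_k\in[0,1)$, then
\eqref{eq:frac} holds with $\nu_k^2=1-\kappa_k^2$.
\end{proposition}
\begin{proof}
Let $\theta\coloneqq(2P_k(u_k)/r_k)^{1/2}=\nu_kh_k/(1+r_{\max})$.
By \eqref{eq:frac} and Lemma~\ref{lem:type1},
$\theta\ge\nu_k\psi_{r_k}(x_k,g_k)$, and so $h_k\ge\pi(x_k,g_k)$ by
\eqref{eq:piequiv}. Next,
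\[
  Q_k=\frac{r_k\theta^2}2+\frac{\|p_k\|^2}{2r_k}
  \ge\max\Big\{\frac{r_k\theta^2}2,\ \theta\|p_k\|\Big\}.
\]
By the convexity of $\phi$, the quadratic that defines $\alpha_k$ is a lower bound
for $m_k(x_k)-m_k(x_k+\alpha p_k)$ on $[0,1]$. At the feasible value
$\alpha=\min\{1,\Delta_k/\|p_k\|,Q_k/(M_k\|p_k\|^2)\}$, this quadratic is at least
$\alpha Q_k/2$. Therefore,
\[
  m_k(x_k)-m_k(x_k^c)
  \ge\frac12\min\Big\{\frac{r_k\theta^2}2,\theta\Delta_k,\frac{\theta^2}{M_k}\Big\}
  \ge\frac{\min\{2,r_{\min}\}}4\,\theta\min\Big\{\frac\theta{M_k},\Delta_k\Big\},
\]
which implies \eqref{eq:fcd}. The final claim follows from Lemmas~\ref{lem:pi} and
\ref{lem:type1}.
\end{proof}

Condition \eqref{eq:frac} can be checked. If the inner solver supplies a bound
$G\ge\max_uP_k(u)-P_k(u_k)$, such as a duality gap, then it may stop once
$P_k(u_k)>0$ and $\nu_k^2G\le(1-\nu_k^2)P_k(u_k)$.
Tests of this type with a fixed fraction are due to Bonettini et al.\
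\cite{BLPP16} and Lee and Wright \cite{LW19}, and Antil \cite{Antil26} uses a
related gap test. Here the fraction $\nu_k^2$ may tend to zero. With bounded
Hessians and (L), for example, a fraction $1/k$ of the optimal proximal decrease
is enough for \eqref{eq:main1}.

For nonconvex $\phi$, shortening a step can destroy its decrease. As in
\cite{ABO22,LO23}, we therefore include the trust region in the proximal problem.

\begin{proposition}\label{prop:nonconvex}
Let $\phi$ be proper and closed and let $r_k=1/M_k$. Suppose that
$\|u_k-x_k\|\le\Delta_k$ and
\[
  P_k(u_k)\ge\nu_k\sup_{\|u-x_k\|\le\Delta_k}P_k(u)>0.
\]
Let $h_k>0$ solve $\frac18\nu_kh\min\{\nu_kh/M_k,\Delta_k\}=P_k(u_k)$ for $h$.
Then $h_k\ge\pi(x_k,g_k)$, and every $x_k^+$ with $m_k(x_k^+)\le m_k(u_k)$
satisfies \eqref{eq:fcd} with $\kfcd=1/8$.
\end{proposition}
\begin{proof}
The left-hand side of the equation is continuous in $h\ge0$ and increases strictly
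from $0$ to $+\infty$. By Lemma~\ref{lem:ball} and $\nu_k\le1$, it is at most
$P_k(u_k)$ at $h=\pi(x_k,g_k)$. Thus $h_k$ is well defined and
$h_k\ge\pi(x_k,g_k)$. Finally, $\|B_k\|\le1/r_k$ implies
$m_k(x_k)-m_k(u_k)\ge P_k(u_k)$.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
We give two examples, both with $\phi=0$ and with exact values and gradients. The
first shows that the weights in Theorem~\ref{thm:main} are sharp, and the second
explains the bound $R$ in \eqref{eq:main3}.
Toint \cite{Toint88} showed that convergence can fail when the Hessians grow too
quickly, and Yuan \cite{Yuan98} showed that the full limit can fail when every
decrease is accepted. Our examples keep $\eta_1>0$ and allow arbitrarily slow
growth. The matrices $B_k$ are chosen for the purpose, so the examples make no
claim about particular quasi-Newton updates.

The objective is built from a function that violates the conclusion of Sard's
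theorem. Such functions go back to Whitney \cite{Whitney35}, and related ideas are
applied to subgradient methods in \cite{RZ20}.
Appendix~\ref{app:H} proves the version that we need.

\begin{lemma}\label{lem:H}
There are $H\in C^2(\R^3)$ and a map $c:[0,1]\to[0,1]^3$ such that $H(c(v))=v$ and
$\nabla H(c(v))=0$ for all $v\in[0,1]$.
\end{lemma}

Write $x=(y,z,\tau,q)\in\R^3\times\R^3\times\R\times\R$. The box
$\Omega=[0,1]^7\times[-\frac14,\frac14]$ has diameter less than $3$.
Choose $\zeta\in C_c^\infty(\R^8)$ equal to one near $\Omega$, and define
\begin{equation}\label{eq:f}
  f(x)\coloneqq\zeta(x)\big[H(y)+q(\tau-H(z))\big]+(1-\zeta(x))\|x\|^2.
\end{equation}
This function is coercive and $C^2$ with bounded Hessian, so
Assumption~\ref{as:data} and (L) hold. For $v,\tau\in[0,1]$ and $|q|\le\frac14$,
Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:points}
  f(x)=v\quad\text{and}\quad\nabla f(x)=(0,0,q,0)
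  \qquad\text{at}\quad x=(c(v),c(\tau),\tau,q).
\end{equation}

\subsection{Prescribed Gradient Norms}
The following theorem is a converse of \eqref{eq:main2}.

\begin{theorem}\label{thm:converse}
Let $f$ be given by \eqref{eq:f}, let $\phi=0$, $\krad\ge1$ and $\Delta_1\ge3$,
and let the other parameters of Algorithm~\ref{alg:tr} be arbitrary.
Let $M_k\ge2$, $\kappa_k\in[0,1)$ and $a_k\in(0,\frac14]$ satisfy
\[
  \sum_{k=1}^\infty\frac{1-\kappa_k^2}{M_k}\,a_k^2\le\frac14.
\]
Then there is a run with exact values and gradients such that, for every $k$ and
any admissible choice of the radii:
\begin{enumerate}
\item $x_k\in\Omega$, $\rho_k\ge1$ and $\chi_k=\|\nabla f(x_k)\|=a_k$;
\item $B_k$ is positive definite and $1+\|B_k\|\le M_k$;
\item $m_k(x_k^+)\le m_k(x_k^c)$, where $x_k^c$ is the Cauchy point \eqref{eq:cp}
for $r_k=1$ and some $u_k$ with relative precision $\kappa_k$;
\item if $\kappa_k=0$, then $x_k^+$ is the unique global minimizer of $m_k$.
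\end{enumerate}
\end{theorem}
\begin{proof}
Let $\nu_k=(1-\kappa_k^2)^{1/2}$, $b_k=M_k-1$ and $A_k=2\nu_k^2a_k^2/b_k$.
Since $b_k\ge M_k/2\ge1$, we have
\[
  v_k\coloneqq\sum_{j\ge k}A_j\in(0,1]\qquad\text{and}\qquad A_k/a_k\le\tfrac12.
\]
Starting from $\tau_1=0$, let $\varsigma_k=1$ if $\tau_k\ge\frac12$ and
$\varsigma_k=-1$ otherwise, and set $\tau_{k+1}=\tau_k-\varsigma_kA_k/a_k$.
Then $\tau_k\in[0,1]$ for all $k$. Define
\[
  x_k\coloneqq(c(v_k),c(\tau_k),\tau_k,\varsigma_ka_k)\in\Omega,\qquad
  x_k^+\coloneqq x_{k+1},\qquad s_k\coloneqq x_{k+1}-x_k.
\]
With $g_k=\nabla f(x_k)$, it follows from \eqref{eq:points} that
\[
  \|g_k\|=a_k,\qquad\ared_k=A_k=-\inner{g_k}{s_k},\qquad0<\|s_k\|<3.
\]
Choose a unit vector $e_k$ orthogonal to $g_k$ and $s_k$, let $\Pi_k$ be the
orthogonal projector onto $s_k^\perp$, and set
\[
  n_k\coloneqq\frac{\nu_k}{a_k}g_k+\kappa_ke_k,\qquad
  B_k\coloneqq\frac{b_k}2(n_kn_k^\top+\Pi_k),\qquad
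  u_k\coloneqq x_k-\nu_ka_kn_k.
\]
Then $\|n_k\|=1$, $\inner{n_k}{g_k}=\nu_ka_k$ and
$\inner{n_k}{s_k}=-\nu_kA_k/a_k\ne0$. Hence $B_k$ is positive definite with
$\|B_k\|\le b_k$. The exact proximal gradient point is $\bar u_k=x_k-g_k$, and
\[
  P_k(\bar u_k)-P_k(u_k)=\tfrac12\|g_k-\nu_ka_kn_k\|^2=\tfrac12\kappa_k^2a_k^2.
\]
Thus $u_k$ has relative precision $\kappa_k$.
Because $\inner{B_kn_k}{n_k}\ge b_k/2$,
\[
  m_k(x_k)-m_k(x_k^c)\le\max_{\sigma\in\R}
  \Big\{\sigma\nu_ka_k-\frac{b_k}4\sigma^2\Big\}=\frac{A_k}2.
\]
On the other hand,
\[
  \pred_k=A_k-\frac{b_k}4\inner{n_k}{s_k}^2
  =A_k\Big(1-\frac{\nu_k^4}2\Big)\in\Big[\frac{A_k}2,A_k\Big].
\]
This proves the third claim and shows that $\rho_k\ge1$. Every step is therefore
accepted, the radii never decrease, and \eqref{eq:trial} holds.
If $\kappa_k=0$, then $B_ks_k=\frac{b_k}2\inner{n_k}{s_k}n_k=-g_k$, which proves
the last claim.
\end{proof}

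We combine Theorems~\ref{thm:main} and \ref{thm:converse} as follows.
Fix nondecreasing sequences $M_k\ge2$ and $\kappa_k\in[0,1)$.
Call a run \emph{admissible} if
\begin{itemize}
\item Assumption~\ref{as:data}, (L) and (G) hold, $\phi$ is convex, and the radii
are bounded;
\item $1+\|B_k\|\le M_k$, and the trial iterates are as in
Proposition~\ref{prop:convex}, with relative precision $\kappa_k$ and
$\nu_k^2=1-\kappa_k^2$;
\item \eqref{eq:grad} and \eqref{eq:val} hold for large $k$, with $h_k$ from that
proposition.
\end{itemize}

\begin{corollary}[Sharp Threshold]\label{cor:iff}
Let $K\subseteq\N$ be infinite. Every admissible run satisfies
$\liminf_{k\in K}\chi_k=0$ if and only if
\begin{equation}\label{eq:iff}
  \sum_{k\in K}\frac{1-\kappa_k}{M_k}=+\infty.
\end{equation}
Every admissible run satisfies $\chi_k\to0$ if and only if $\sup_kM_k<+\infty$ and
$\sup_k\kappa_k<1$.
\end{corollary}
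\begin{proof}
Since $1-\kappa_k\le1-\kappa_k^2\le2(1-\kappa_k)$, \eqref{eq:iff} is equivalent to
$\sum_{k\in K}w_k=+\infty$. In both statements, sufficiency follows from
Proposition~\ref{prop:convex} and Corollary~\ref{cor:cons}.
If \eqref{eq:iff} fails, let $a_k=a$ for $k\in K$ and $a_k=2^{-k}a$ otherwise.
Theorem~\ref{thm:converse} applies for small $a>0$. With $\Delta_k\equiv3$,
condition (G) holds with $\bar\Delta=3$, so the run is admissible, and $\chi_k=a$
on $K$. Finally, if $M_k\to+\infty$ or $\kappa_k\to1$, then $w_k\to0$ and
\eqref{eq:iff} fails for some infinite $K$.
\end{proof}

For $\kappa_k\equiv0$, these runs use exact proximity operators and exact
subproblem solutions. They meet all hypotheses of \cite[Theorem~3.1]{BKM26}
whenever $\sum_k1/M_k=+\infty$. So in the setting of that theorem, with bounded
radii, the index sets on which some run stays away from stationarity are precisely
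those with $\sum_{k\in K}1/M_k<+\infty$.

\subsection{Unbounded Radii}\label{ss:unbounded}
Take $\gamma_1=\gamma_2=\frac12$, $\gamma_3=2$, $\kappa_k=0$ and $M_k=k+1$, and let
\[
  J\coloneqq\bigcup_{n\ge0}\{k\in\N\mid3\cdot4^n<k\le4^{n+1}\}.
\]
At most one third of any initial segment of $\N$ lies in $J$.
Apply Theorem~\ref{thm:converse} to the subsequence of indices $k\notin J$, with
$a_k=a$ if $k=4^{n+1}+1$ for some $n\ge0$, and $a_k=2^{-k}a$ otherwise. This is
possible for small $a>0$. Double the radius at each of these iterations.
At the iterations $k\in J$, use $B_k=0$ and the exact subproblem solution
$x_k^+=x_k-\Delta_kg_k/\|g_k\|$.

By coercivity, we can choose $\Delta_1\ge3$ so large that $f(x+s)>1$ whenever
$x\in\Omega$ and $\|s\|\ge\Delta_1$. Since $f(x_k)\le1$, induction shows that
$\Delta_k\ge\Delta_1$ for all $k$ and that every step with $k\in J$ is rejected.
The run satisfies Assumption~\ref{as:inexact}, (U), (L) and (G).
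Throughout the $n$-th block of $J$ the iterate equals $x_{4^{n+1}+1}$, so
$\chi_k=a$ on $J$. However,
\[
  \sum_{k\in J}w_k\ge\sum_{n\ge0}\frac{4^n}{4^{n+1}+1}=+\infty.
\]
Hence \eqref{eq:main3} is false for $R=+\infty$.

\appendix
\section{A Function with an Interval of Critical Values}\label{app:H}
We prove Lemma~\ref{lem:H} by the known device of adding Cantor sets of critical
values; cf.\ \cite{Grinberg85}.

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Start from $[0,1]$ and, at stage $i\ge1$, remove the open middle fifth of each of
the $2^{i-1}$ current intervals. The removed gaps have length
$\ell_i=\frac15(\frac25)^{i-1}$. Let $\mathcal C$ be the resulting Cantor set.
Fix $\beta\in C_c^\infty(0,1)$ with integral one, extended by zero to $\R$, and
define
\[
  \beta_i(s)\coloneqq\frac67\,\frac{8^{-i}}{\ell_i}
  \sum_{a}\beta\Big(\frac{s-a}{\ell_i}\Big),\qquad
  H_0(s)\coloneqq\int_0^s\sum_{i\ge1}\beta_i(\sigma)\,\mathrm d\sigma,
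\]
where $a$ ranges over the left endpoints of the stage-$i$ gaps.
The summands of $\beta_i$ have disjoint supports, so
$\|\beta_i\|_{C^1}=O(8^{-i}\ell_i^{-2})=O((25/32)^i)$.
Hence $H_0\in C^2(\R)$, and $H_0'=0$ on $\mathcal C$.

The increment of $H_0$ across a stage-$i$ gap is $\frac678^{-i}$. Its increment
across an interval that remains after stage $i$ is
$\sum_{j>i}2^{j-i-1}\cdot\frac678^{-j}=\frac178^{-i}$.
Given digits $\epsilon_i\in\{0,1\}$, let $s\in\mathcal C$ be the point obtained by
passing to the right subinterval at stage $i$ exactly when $\epsilon_i=1$. Each
such choice skips one interval and one gap of stage $i$, and therefore
$H_0(s)=\sum_i\epsilon_i8^{-i}$.

Now set $H(y)=H_0(y_1)+2H_0(y_2)+4H_0(y_3)$. Every $v\in[0,1]$ has an octal
expansion $v=\sum_i(\epsilon_{i,1}+2\epsilon_{i,2}+4\epsilon_{i,3})8^{-i}$ with
$\epsilon_{i,j}\in\{0,1\}$. The three digit sequences determine a point
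$c(v)\in\mathcal C^3$ at which $H=v$ and $\nabla H=0$.
\end{proof}

\end{document}
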